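\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for approximate EM learning of\\ stochastic differential equations}
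\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganguly, Mitra and Zhou estimate the drift of a sparsely observed stochastic differential equation by an Expectation-Maximization (EM) algorithm in a reproducing kernel Hilbert space. Their main theorem concerns E-steps that are approximated in Kullback-Leibler divergence. It states that the loss converges, that the iterates are precompact in norm, and that their limit points form a connected set of fixed points on one level of the loss. We give a short proof that rests on a single Pythagorean identity and uses neither identifiability nor continuity of the M-step. The original proof relies on a moment bound that is missing from the statement, and we show by example that precompactness, the fixed point property and connectedness can all fail without it. We prove these three assertions under a weaker bound, which holds automatically for a bounded kernel and uniformly elliptic noise. The other assertions are proved with no added hypothesis.
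\end{abstract}

\section{Introduction.}\label{sec:intro}

Consider a stochastic differential equation (SDE) in $\R^d$,
\begin{equation}\label{eq:sde}
dX(t)=b(X(t))\,dt+\sigma(X(t))\,dW(t),
\end{equation}
whose drift $b$ has to be recovered from a few noisy measurements of one trajectory. The likelihood is an integral over the unobserved path, which suggests the Expectation-Maximization (EM) algorithm. Ruttor, Batz and Opper \cite{RBO13} took this route with a Gaussian process prior on $b$. Ganguly, Mitra and Zhou \cite{GMZ25} minimize a penalized negative log-likelihood $\loss$ over a reproducing kernel Hilbert space (RKHS), and they study the convergence of the resulting infinite-dimensional iteration.

Their main result is the theorem on approximate EM sequences in \cite[Section 3.1]{GMZ25}. It supposes that, for each drift, one has approximations of the conditional law of the path that converge in Kullback-Leibler (KL) divergence. It asserts that the accuracy of each E-step can then be chosen so that
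\begin{enumerate}[label=(\roman*),nosep]
\item the loss converges along the iterates;
\item the iterates are precompact in norm, and their limit points are fixed by the exact EM map;
\item at every limit point the loss equals the limit in (i);
\item the limit points form a connected set.
\end{enumerate}

In finite dimensions, results of this kind go back to Wu \cite{Wu83}. Inexact E-steps are treated in \cite{FM03,LDA20}, and \cite{LWLZ21} surveys the wider class of majorization-minimization algorithms. The classical arguments use compact sublevel sets, which an infinite-dimensional RKHS does not provide. The proof in \cite{GMZ25}, the only one known to us, replaces them by a theorem on weak-to-norm continuity of the M-step. That theorem depends on a joint convergence result for expected log-likelihoods, obtained from the Arzel\`a-Ascoli theorem and a uniform integrability lemma. A further argument, based on identifiability, matches the weak limits of consecutive iterates.

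In this paper we dispense with all of these steps. The M-step is a least squares problem, so Pythagoras' theorem places its objective between two parabolas centered at the new iterate. The lower parabola shows that the loss converges and that the steps tend to zero. The upper parabola lies above $\loss$, and at its vertex it almost touches $\loss$. If the iterates converged weakly but not in norm, then moving them away from their weak limit would raise the penalty to first order, with asymptotically no change in the likelihood. The upper parabola allows only a second order increase, and precompactness follows. The same parabola shows that limit points are fixed points. The complete proof of our main result, Theorem \ref{th:main}, consists of Lemma \ref{lem:pyth}, Proposition \ref{prop:weak} and four short paragraphs. Corollary \ref{cor:scheme} puts it in the form used in \cite{GMZ25}. We also reprove the continuity of the M-step in a few lines (Theorem \ref{th:Mstep}), although we do not use it.

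The statement in \cite{GMZ25} needs one correction: \emph{assertions (ii) and (iv) are false under the printed hypotheses}. The proof there applies the continuity theorem for the M-step to the approximate conditional laws. That theorem requires a uniform moment bound, which does not follow from convergence in KL divergence. Our counterexamples refute both halves of (ii), as well as (iv). We therefore prove (i) and (iii) as printed, and we prove (ii) and (iv) under a curvature bound that is weaker than the missing moment bound. If the kernel and $(\sigma\sigma^\top)^{-1}$ are bounded, as in all five models simulated in \cite{GMZ25}, the curvature bound is automatic and we obtain the entire theorem as printed. Identifiability is not needed in any case.

Several ingredients are borrowed. The free energy formulation of EM is that of Neal and Hinton \cite{NH98}. The use of summable KL errors for (i), and of Scheff\'e's lemma in Proposition \ref{prop:weak}, comes from \cite{GMZ25}. Quadratic upper and lower bounds on surrogates are standard in majorization-minimization; see \cite{Mai15} and \cite[Sections 2.2 and 2.3]{LWLZ21}. The passage from vanishing steps to connectedness is Ostrowski's argument \cite{Ost66}; see also \cite{AA70}. What we add is the use of the upper bound to obtain norm compactness and stationarity directly, with inexact E-steps, together with the counterexamples.

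\medskip\noindent
\emph{Layout:} Section \ref{sec:frame} sets up the model. Section \ref{sec:EM} defines the iteration and proves the convergence results, and Section \ref{sec:ex} gives a one-parameter counterexample to the printed statement. Appendix \ref{sec:app} lists the textbook facts that we use and contains a second counterexample.

\medskip\noindent
\emph{Notations:} We write $|\cdot|$ for Euclidean norms and $\|\cdot\|$ for Hilbert space and operator norms. Weak convergence of vectors is written $\wto$. Limit points always refer to the norm topology. For probability measures, $\|\eta-\nu\|_{\TV}=\sup_A|\eta(A)-\nu(A)|$, and $\KL(\eta\|\nu)$ equals $\int\ln(d\eta/d\nu)\,d\eta$ if $\eta\ll\nu$ and $\infty$ otherwise. The constant $C$ may change from line to line.

\section{Mathematical Framework}\label{sec:frame}

We work with the model of \cite{GMZ25}. The drift belongs to the RKHS $\Hs$ of a positive definite kernel $\kappa:\R^d\times\R^d\to\R^{d\times d}$ that is separately continuous and continuous on the diagonal. The coefficient $\sigma$ is measurable, and $a=\sigma\sigma^\top$ is invertible everywhere. The hidden path $X=(X_0,\dots,X_N)$ is the Euler chain of \eqref{eq:sde} with step $\Delta>0$:
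\begin{equation}\label{eq:chain}
X_n=X_{n-1}+\Delta\,b(X_{n-1})+\sqrt\Delta\,\sigma(X_{n-1})\zeta_n .
\end{equation}
Here $X_0$ has density $f_0$, and the $\zeta_n$ are standard Gaussian vectors, independent of each other and of $X_0$.

For a path $x=(x_0,\dots,x_N)$, define its residual $\xi_b(x)\in\R^{dN}$ and a bounded linear map $D_x:\Hs\to\R^{dN}$ by
\begin{align*}
\xi_b(x)&=\Big(\big(\Delta a(x_{n-1})\big)^{-1/2}\big(x_n-x_{n-1}-\Delta b(x_{n-1})\big)\Big)_{n=1}^N,\\
D_xh&=\Big(\sqrt\Delta\,a(x_{n-1})^{-1/2}h(x_{n-1})\Big)_{n=1}^N .
\end{align*}
When the drift is $b$, the vector $\xi_b(X)$ is standard Gaussian. Writing $f_b$ for the density of $X$, we have
\begin{equation}\label{eq:density}
f_b(x)=w(x)\,e^{-|\xi_b(x)|^2/2},\qquad \xi_{b+h}(x)=\xi_b(x)-D_xh,
\end{equation}
where $w\ge0$ does not depend on $b$.

\medskip\noindent
\emph{Observation Model:} The data $y_1,\dots,y_M$ are fixed throughout. The $m$-th measurement is taken at step $n_m$ and has conditional density $\rho(\cdot\,|X_{n_m})$. Put $g(x)=\prod_{m=1}^M\rho(y_m|x_{n_m})$. The likelihood and the conditional law of the path, called the filtering distribution in \cite{GMZ25}, are
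\[
Z(b)=\int g(x)f_b(x)\,dx,\qquad \nu_b(dx)=\frac{g(x)f_b(x)}{Z(b)}\,dx .
\]
For $\nu_b$ to make sense we assume that $Z(b)>0$. By \eqref{eq:density}, this holds for all $b$ once it holds for one, and all the measures $\nu_b$ have the same null sets.

\section{Estimation procedure}\label{sec:est}

Fix $\lambda>0$. The loss to be minimized over $\Hs$ is
\[
\loss(b)=-\ln Z(b)+\lambda\|b\|^2 .
\]

\subsection{EM sequences in the RKHS}\label{sec:EM}

For a probability measure $\eta$ on paths, the risk and the M-step are
\begin{equation}\label{eq:risk}
\risk(b,\eta)=\frac12\int|\xi_b|^2\,d\eta+\lambda\|b\|^2\in[0,\infty],
\qquad \Phi(\eta)=\argmin_{b\in\Hs}\risk(b,\eta).
\end{equation}
The risk in \cite{GMZ25} has $-\ln f_b$ in place of $|\xi_b|^2/2$. We have dropped the term $-\int\ln w\,d\eta$, which does not involve $b$. The exact EM sequence is $b_k=\Phi(\nu_{b_{k-1}})$, and its stationary set is
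\[
\St=\{b\in\Hs:\ b=\Phi(\nu_b)\}.
\]

\noindent
\textbf{Approximate EM sequence:} An \emph{approximation scheme} is a family of probability measures $\hat\nu_b^{(L)}$, $b\in\Hs$, $L\ge1$, such that $\KL(\hat\nu_b^{(L)}\|\nu_b)\to0$ as $L\to\infty$ for each $b$. Given a starting point $b_0$ and levels $L_0,L_1,\dots$, it generates the sequence
\begin{equation}\label{eq:AEM}
b_k=\Phi(\eta_k),\qquad \eta_k=\hat\nu^{(L_{k-1})}_{b_{k-1}},\qquad k\ge1 .
\end{equation}

\subsection*{Convergence Analysis}

Each result below says which of the following conditions it uses. The main theorem uses only the first.

\begin{assumption}\label{as}
There are constants $\bar\rho,C>0$ and $p_\kappa,p_a,p_\sigma\ge0$ such that
\begin{enumerate}[label=(\alph*),nosep]
\item $\rho(y|u)\le\bar\rho$ for all $y$ and $u$;
\item $\|\kappa(u,u)\|\le C(1+|u|)^{p_\kappa}$ and $\|a(u)^{-1}\|\le C(1+|u|)^{p_a}$ for all $u$;
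\item $\|\sigma(u)\|\le C(1+|u|)^{p_\sigma}$ for all $u$, and $X_0$ has finite moments of every order.
\end{enumerate}
\end{assumption}

These are the hypotheses of \cite{GMZ25} with identifiability removed. (The condition on $X_0$ appears there in the proof of the moment lemma in the appendix.) We define the \emph{free energy} and the \emph{curvature} by
\[
F(b,\eta)=\loss(b)+\KL(\eta\|\nu_b),\qquad
\Gamma(\eta)=\sup_{\|h\|\le1}\int|D_xh|^2\,\eta(dx).
\]
Note that $F(b,\eta)\ge\loss(b)$, with equality when $\eta=\nu_b$.

\begin{lemma}\label{lem:pyth}
Let $\eta$ be a probability measure on paths.
\begin{enumerate}[label=(\roman*)]
\item If $\risk(b,\eta)<\infty$ for some $b$, then $\Phi(\eta)$ exists and is unique, and for all $h\in\Hs$
\begin{equation}\label{eq:pyth}
\risk(\Phi(\eta)+h,\eta)=\risk(\Phi(\eta),\eta)+\lambda\|h\|^2+\frac12\int|D_xh|^2\,\eta(dx).
\end{equation}
\item Suppose that Assumption \ref{as}(a) holds and that $\KL(\eta\|\nu_b)<\infty$ for some $b$. Then $\risk(b,\eta)<\infty$, and $F(\cdot,\eta)$ equals $\risk(\cdot,\eta)$ plus a finite constant.
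\end{enumerate}
\end{lemma}

\begin{proof}
(i) The pairs $(\xi_c/\sqrt2,\sqrt\lambda\,c)$ with $\risk(c,\eta)<\infty$ form a nonempty affine subspace of $L^2(\eta;\R^{dN})\times\Hs$. It is closed, because $c_j\to c$ implies $\xi_{c_j}\to\xi_c$ pointwise. The risk is the squared norm of the pair. So it has a unique minimizer, given by projecting the origin onto the subspace. If $x\mapsto D_xh$ is in $L^2(\eta)$, then \eqref{eq:pyth} is Pythagoras' theorem. Otherwise both sides are infinite.

(ii) The density of $\nu_b$ is at most a constant times $f_b$, under which $\xi_b$ is standard Gaussian. Hence $\int e^{|\xi_b|^2/4}d\nu_b<\infty$, and the entropy inequality \eqref{eq:ent} gives $\int|\xi_b|^2d\eta<\infty$. For any $c\in\Hs$, \eqref{eq:density} shows that $\eta$-almost surely
\[
\ln\frac{d\eta}{d\nu_c}-\ln Z(c)=\frac12|\xi_c|^2+\Big(\ln\frac{d\eta}{d\nu_b}-\ln Z(b)-\frac12|\xi_b|^2\Big).
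\]
The bracket is $\eta$-integrable and does not depend on $c$. Now integrate and add $\lambda\|c\|^2$.
\end{proof}

The other ingredient is the weak sequential continuity of the likelihood.

\begin{proposition}\label{prop:weak}
Suppose that Assumption \ref{as}(a) holds. If $b\in\Hs$ and $u_j\wto0$, then $\nu_{b+u_j}\to\nu_b$ in total variation, and
\begin{equation}\label{eq:split}
\loss(b+u_j)=\loss(b)+\lambda\|u_j\|^2+o(1).
\end{equation}
\end{proposition}

\begin{proof}
Each $D_x$ has finite rank, so $D_xu_j\to0$ and $f_{b+u_j}\to f_b$ pointwise. By Scheff\'e's lemma these densities converge in $L^1$. As $g$ is bounded, $gf_{b+u_j}\to gf_b$ in $L^1$. Thus $Z(b+u_j)\to Z(b)$ and $\nu_{b+u_j}\to\nu_b$. Finally, $\|b+u_j\|^2=\|b\|^2+\|u_j\|^2+o(1)$.
\end{proof}

We can now prove the main result. Its parts are numbered as in the Introduction.

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{as}(a) holds. Let $b_0\in\Hs$ and $b_k=\Phi(\eta_k)$ for $k\ge1$, where the errors $\eps_k=\KL(\eta_k\|\nu_{b_{k-1}})$ have a finite sum. Let $\Lambda$ be the set of limit points of $\{b_k\}$.
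\begin{enumerate}[label=(\roman*)]
\item $\loss(b_k)$ converges to some $\ell\in\R$. Moreover, $\{b_k\}$ is bounded and $\sum_k\|b_k-b_{k-1}\|^2<\infty$.
\item If $\sup_k\Gamma(\eta_k)<\infty$, then $\{b_k\}$ is precompact in norm and $\Lambda\subset\St$.
\item $\loss=\ell$ on $\Lambda$.
\item If $\sup_k\Gamma(\eta_k)<\infty$, then $\Lambda$ is connected.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:pyth}, the iterates are well defined, and for $\eta=\eta_k$ the identity \eqref{eq:pyth} holds with $F$ in place of $\risk$. Put $m_k=F(b_k,\eta_k)$.

\smallskip\noindent
\emph{(i) and (iii).} Taking $h=b_{k-1}-b_k$ in \eqref{eq:pyth} gives
\begin{equation}\label{eq:lower}
\loss(b_k)\le m_k\le\loss(b_{k-1})+\eps_k-\lambda\|b_k-b_{k-1}\|^2 .
\end{equation}
So $\loss(b_k)+\sum_{j>k}\eps_j$ is nonincreasing. Since $\loss(b)\ge\lambda\|b\|^2-M\ln\bar\rho$, the iterates are bounded and $\loss(b_k)$ has a finite limit $\ell$. Then \eqref{eq:lower} shows that $m_k\to\ell$ and that the squared steps are summable. Part (iii) follows because $\loss$ is norm continuous, by \eqref{eq:split}.

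\smallskip\noindent
\emph{(ii), precompactness.} Let $K=1+\sup_k\Gamma(\eta_k)/(2\lambda)$. By \eqref{eq:pyth},
\begin{equation}\label{eq:upper}
\loss(c)\le F(c,\eta_k)\le m_k+K\lambda\|c-b_k\|^2\qquad\text{for all }c\in\Hs .
\end{equation}
As $\{b_k\}$ is bounded, it suffices to show that its weakly convergent subsequences converge in norm. Suppose that $u_k=b_k-b_*\wto0$ along a subsequence. By \eqref{eq:split}, $\lambda\|u_k\|^2\to\delta:=\ell-\loss(b_*)$ along it. Fix $t>0$, take $c=b_*+(1+t)u_k$ in \eqref{eq:upper}, and pass to the limit using \eqref{eq:split} again. The result is
\[
\loss(b_*)+(1+t)^2\delta\le\ell+Kt^2\delta,\qquad\text{that is,}\qquad(2+t)\delta\le Kt\delta .
\]
Letting $t\downarrow0$ gives $\delta=0$, so $u_k\to0$ in norm.

\smallskip\noindent
\emph{(ii), stationarity.} Suppose that $b_k\to b_*$ along a subsequence. Along it $b_{k-1}\to b_*$ too, by (i). Pinsker's inequality and Proposition \ref{prop:weak} then give $\eta_k\to\nu_{b_*}$ in total variation. Put $G=F(\cdot,\nu_{b_*})$, so that $G(b_*)=\loss(b_*)=\ell$. Lower semicontinuity of $\KL(\cdot\|\nu_c)$ turns \eqref{eq:upper} into
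\[
G(c)\le G(b_*)+K\lambda\|c-b_*\|^2\qquad\text{for all }c\in\Hs .
\]
By Lemma \ref{lem:pyth}(ii), $G$ is the convex function $\risk(\cdot,\nu_{b_*})$ plus a constant. Hence for $h\in\Hs$ and $t>0$,
\[
G(b_*+h)-G(b_*)\ge\frac{G(b_*)-G(b_*-th)}{t}\ge-K\lambda t\|h\|^2 .
\]
Letting $t\downarrow0$ shows that $b_*$ minimizes $G$, which means that $b_*=\Phi(\nu_{b_*})$.

\smallskip\noindent
\emph{(iv).} By precompactness, $\Lambda$ is nonempty and compact, and $\operatorname{dist}(b_k,\Lambda)\to0$. Suppose that $\Lambda$ is the union of two nonempty compact sets at distance $3r>0$. For large $k$ we have $\operatorname{dist}(b_k,\Lambda)<r$ and $\|b_k-b_{k-1}\|<r$. So the sequence eventually stays within $r$ of just one of the two sets. The other set then contains no limit point, a contradiction.
\end{proof}

To compare hypotheses, note that by \eqref{eq:rkhs} and Assumption \ref{as}(b),
\begin{equation}\label{eq:Dbound}
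\|D_x\|^2\le\Delta\sum_{n<N}\|a(x_n)^{-1}\|\,\|\kappa(x_n,x_n)\|\le C\,V(x),\qquad V(x)=(1+|x|)^{p_a+p_\kappa}.
\end{equation}
Thus $\Gamma(\eta)\le C\int V\,d\eta$. In its appeal to the continuity of the M-step, the proof in \cite{GMZ25} needs the $\eta_k$ to have uniformly bounded moments of an order larger than $p_a+p_\kappa$. Our curvature bound therefore holds whenever that appeal is valid. It can also be secured by the choice of levels.

\begin{corollary}\label{cor:scheme}
Suppose that Assumption \ref{as} holds. For every approximation scheme and every $b_0\in\Hs$, there are levels $L_k$ for which the sequence \eqref{eq:AEM} has properties (i) and (iii) of the Introduction. The levels can be chosen so that it has all of (i)--(iv) in either of the following cases:
\begin{enumerate}[label=(\Alph*),nosep]
\item $\sup_u\|a(u)^{-1}\|\,\|\kappa(u,u)\|<\infty$, the scheme being arbitrary;
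\item for each $b\in\Hs$ there is $p>p_a+p_\kappa$ with $\sup_L\int|x|^p\,\hat\nu_b^{(L)}(dx)<\infty$.
\end{enumerate}
In particular, the exact EM sequence satisfies (i)--(iv), and its loss is nonincreasing.
\end{corollary}

\begin{proof}
Choose $L_{k-1}$ so that $\eps_k\le2^{-k}$ and apply Theorem \ref{th:main}. In case (A), the first inequality in \eqref{eq:Dbound} bounds $\Gamma$ over all probability measures.

In case (B), Pinsker's inequality and uniform integrability give $\int V\,d\hat\nu_b^{(L)}\to\int V\,d\nu_b$ for each $b$. So we may also require the first inequality in
\[
\int V\,d\eta_k\le1+\int V\,d\nu_{b_{k-1}}\le1+\bar\rho^{\,M}e^{\loss(b_{k-1})}\int Vf_{b_{k-1}}\,dx .
\]
For $b$ in a bounded set, \eqref{eq:chain} and \eqref{eq:rkhs} give $1+|X_n|\le C(1+|X_{n-1}|)^{s}(1+|\zeta_n|)$ with $s=\max(1,p_\kappa,p_\sigma)$. By induction on $n$, every moment of $X$ is bounded uniformly over such $b$. Theorem \ref{th:main}(i) now shows that the right side above is bounded in $k$, and hence so is $\Gamma(\eta_k)$.

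The same estimate shows that the exact scheme $\hat\nu^{(L)}_b=\nu_b$ satisfies (B). Its monotonicity is \eqref{eq:lower} with $\eps_k=0$.
\end{proof}

We turn to the other principal result of \cite{GMZ25}. It follows from a standard stability inequality for regularized kernel methods (see \cite[Chapter 5]{SC08}), which we derive in the proof.

\begin{theorem}\label{th:Mstep}
Suppose that Assumption \ref{as}(b) holds and that $a$ is continuous. Let $\eta^{(L)}$ converge weakly to $\eta$, and let $\sup_L\int|x|^p\,\eta^{(L)}(dx)<\infty$ for some $p>q:=p_a+\max(p_\kappa,2)$. Then $\Phi(\eta^{(L)})\to\Phi(\eta)$ in norm.
\end{theorem}

\begin{proof}
By Fatou's lemma $\eta$ has a finite $p$-th moment. Since $\|D_x\|^2+|\xi_0(x)|^2\le C(1+|x|)^q$, all the risks involved are continuous quadratic functions with Hessian at least $2\lambda I$. Put $b=\Phi(\eta)$ and $\psi(x)=D_x^*\xi_b(x)$. For $\mu=\eta$ or $\mu=\eta^{(L)}$, the gradient of $\risk(\cdot,\mu)$ at $b$ is $2\lambda b-\int\psi\,d\mu$, and it vanishes for $\mu=\eta$. Hence
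\[
2\lambda\,\|\Phi(\eta^{(L)})-b\|\le\Big\|\int\psi\,d\eta^{(L)}-\int\psi\,d\eta\Big\|\le\EE\|\psi(U_L)-\psi(U)\|,
\]
where Skorokhod's theorem provides $U_L\sim\eta^{(L)}$ and $U\sim\eta$ with $U_L\to U$ almost surely. The map $\psi$ is continuous (see Appendix \ref{app:facts}), and $\|\psi(x)\|\le C(1+|x|)^q$. So $\|\psi(U_L)-\psi(U)\|$ tends to zero almost surely and is bounded in $L^{p/q}$. Its expectation therefore tends to zero.
\end{proof}

The version in \cite{GMZ25} takes $p>p_a+2\max(p_\kappa,1)$, which implies $p>q$. Continuity of $a$ is used tacitly there, and it cannot be omitted. Indeed, for $d=N=\Delta=1$ and $\kappa\equiv1$, the M-step sends the point mass at $(u,u+1)$ to the constant $1/(1+2\lambda a(u))$.

\subsection{KL approximation alone does not give stationarity}\label{sec:ex}

Take $d=N=M=\Delta=1$, $\sigma\equiv1$, $\lambda=1/2$, $f_0(u)=e^{-|u|}/2$ and $\kappa(u,v)=uv$. The drifts are the functions $u\mapsto\theta u$, of norm $|\theta|$, and we identify them with $\theta\in\R$. The single measurement is $X_1$ plus standard Gaussian noise, and its value is $y_1=0$. All the hypotheses of \cite{GMZ25} on the model hold, including identifiability. Here
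\[
\risk(\theta,\eta)=\frac12\int\big(x_1-(1+\theta)x_0\big)^2\,d\eta+\frac{\theta^2}{2}.
\]
Differentiating at $\theta=-1$ shows that, for $\eta$ with finite second moments,
\begin{equation}\label{eq:crit}
\Phi(\eta)=-1\quad\Longleftrightarrow\quad\int x_0x_1\,d\eta=-1 .
\end{equation}
The density of $\nu_{-1}$ is proportional to $e^{-|x_0|-x_1^2}$. So $\int x_0x_1\,d\nu_{-1}=0$, and $-1\notin\St$.

Let $\mu_L$ be the uniform distribution on the unit square centered at $(L^2,-L)$. Define
\[
\hat\nu^{(L)}_{-1}=(1-L^{-3})\,\nu_{-1}+L^{-3}\mu_L,\qquad\hat\nu_\theta^{(L)}=\nu_\theta\quad\text{for }\theta\ne-1 .
\]
By convexity, $\KL(\hat\nu^{(L)}_{-1}\|\nu_{-1})\le L^{-3}\,\KL(\mu_L\|\nu_{-1})=L^{-3}(2L^2+O(1))\to0$. So this is an approximation scheme, and each of its measures has finite moments of every order. But $\int x_0x_1\,d\hat\nu^{(L)}_{-1}=-1$ for every $L$. By \eqref{eq:crit}, the sequence \eqref{eq:AEM} started at $-1$ stays there for every choice of levels, and its limit is not in $\St$. In agreement with Theorem \ref{th:main}, the curvature is unbounded: $\Gamma(\hat\nu^{(L)}_{-1})\ge L$.

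\appendix
\section{Appendix}\label{sec:app}

\subsection{Auxiliary facts}\label{app:facts}

The reproducing property in $\Hs$ is $\langle h,\kappa(\cdot,u)z\rangle=h(u)^\top z$ for $u,z\in\R^d$. With the Cauchy-Schwarz inequality it gives
\begin{equation}\label{eq:rkhs}
|h(u)|^2\le\|\kappa(u,u)\|\,\|h\|^2 .
\end{equation}
It also gives $\|\kappa(\cdot,u)z-\kappa(\cdot,v)z\|^2=z^\top\big(\kappa(u,u)-2\kappa(u,v)+\kappa(v,v)\big)z$, which tends to zero as $v\to u$. Hence the elements of $\Hs$ are continuous, and $x\mapsto D_x^*$ is continuous in operator norm when $a$ is continuous.

The Donsker-Varadhan formula \cite[Lemma 1.4.3]{DE97} states that $\KL(\eta\|\nu)$ is the supremum of $\int\varphi\,d\eta-\ln\int e^\varphi d\nu$ over bounded measurable $\varphi$. It follows that $\KL(\cdot\|\nu)$ is nonnegative, convex, and lower semicontinuous in total variation. By monotone convergence,
\begin{equation}\label{eq:ent}
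\int\varphi\,d\eta\le\KL(\eta\|\nu)+\ln\int e^\varphi\,d\nu\qquad\text{for all measurable }\varphi\ge0 .
\end{equation}
Pinsker's inequality is $2\|\eta-\nu\|_{\TV}^2\le\KL(\eta\|\nu)$.

\subsection{Failure of precompactness and connectedness}\label{app:ex}

The following example plays no part in the proofs above. It shows that none of the three conclusions for which we assumed bounded curvature holds in general. The idea of turning slowly through an orthonormal sequence is familiar from Hundal's example on alternating projections \cite{Hun04}. For sequences with vanishing steps and exactly two limit points, see \cite{CSW17}.

\begin{proposition}
There are an identifiable model satisfying Assumption \ref{as}, an approximation scheme and a starting point with the following property. For every choice of levels, the sequence \eqref{eq:AEM} is not precompact and has exactly two limit points, neither of which is in $\St$.
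\end{proposition}

\begin{proof}
\emph{The model.} Take $d=N=M=\Delta=\lambda=1$, $\sigma\equiv1$ and $f_0(u)=e^{-|u|}/2$. Let $\rho(\cdot|u)$ be the standard Gaussian density for every $u$, so that $\nu_b$ has density $f_b$. Let $\{\omega_n\}_{n\ge1}$ be dense in the unit sphere of $\ell^2$. Let $\phi:\R\to\ell^2$ vanish on $(-\infty,1]$, equal $n\omega_n$ on $[2n,2n+1]$, and interpolate linearly in between. Then $\phi$ is locally Lipschitz and $\|\phi(u)\|\le\max(u,0)$. The kernel $\kappa(u,v)=\langle\phi(u),\phi(v)\rangle$ has RKHS $\ell^2$, with $b(u)=\langle b,\phi(u)\rangle$. Assumption \ref{as} holds, the density $f_b$ determines $b$, and \eqref{eq:sde} has a unique strong solution for every $b$.

Write $v\otimes v$ for the operator $h\mapsto\langle v,h\rangle v$. Suppose that under $\eta$ the residual $x_1-b(x_0)$ is standard Gaussian and independent of $x_0$, and that $\int x_0^2\,d\eta<\infty$. Then $\risk(c,\eta)=\frac12+\frac12\langle B(c-b),c-b\rangle+\|c\|^2$, and so
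\begin{equation}\label{eq:res}
\Phi(\eta)=(2I+B)^{-1}Bb,\qquad\text{where }B=\int\phi(x_0)\otimes\phi(x_0)\,d\eta .
\end{equation}
For $\eta=\nu_b$ the operator $B$ is $A=\EE[\phi(X_0)\otimes\phi(X_0)]$, which has norm at most $1$. By \eqref{eq:res}, $\St=\{0\}$.

\smallskip\noindent
\emph{Steering one step.} We claim that if
\begin{equation}\label{eq:steer}
\|b\|^2-\|c\|^2-2\|b-c\|^2>0,
\end{equation}
then there is a sequence of measures $\eta$ along which $\KL(\eta\|\nu_b)\to0$ and $\Phi(\eta)\to c$. Put $v=2c+A(c-b)$ and $s=\langle v,b-c\rangle$. Since $\|A\|\le1$, the number $s$ is at least the left side of \eqref{eq:steer}, so it is positive. Let $n\to\infty$ along a subsequence with $\omega_n\to v/\|v\|$. For large $n$ set
\[
\eta=(1-\alpha_n)\,\nu_b+\alpha_n\,\nu_b\big(\cdot\,\big|\,2n\le x_0\le2n+1\big),\qquad\alpha_n=\frac{\|v\|^2}{sn^2}.
\]
By convexity, $\KL(\eta\|\nu_b)\le\alpha_n(2n+O(1))\to0$. The operator in \eqref{eq:res} is $(1-\alpha_n)A+\alpha_nn^2\omega_n\otimes\omega_n$, which converges in norm to $B_\infty=A+s^{-1}v\otimes v$. Since $2c+B_\infty(c-b)=v-v=0$, we get $\Phi(\eta)\to c$.

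\smallskip\noindent
\emph{The orbit.} Let $\{e_j\}$ be the standard basis of $\ell^2$. Travel along the quarter circles
\[
e_1\to e_3\to e_2\to e_4\to e_1\to e_5\to e_2\to e_6\to\cdots,
\]
dividing the $j$-th of them into $2^{j+1}$ equal arcs. Call the successive points $z_0,z_1,\dots$, and let $\theta_k$ be the angle between $z_k$ and $z_{k+1}$. Then $0<\theta_k<1/2$ and $\sum_k\theta_k^2<\infty$. The sequence $\{z_k\}$ is not precompact, and its only limit points are $e_1$ and $e_2$.

Put $\tau_k=1-2\theta_k^2$, $r_k=\prod_{i<k}\tau_i$ and $c_k=r_kz_k$. The $r_k$ decrease strictly to some $r>0$. For $(b,c)=(c_k,c_{k+1})$, the left side of \eqref{eq:steer} equals
\[
r_k^2\,(4\tau_k\cos\theta_k-1-3\tau_k^2)\ge r_k^2\,(2\theta_k^2-8\theta_k^4)>0 .
\]
Choose disjoint open balls $O_k$ centered at $c_k$, with radii tending to zero, such that $(b,c_{k+1})$ satisfies \eqref{eq:steer} for all $b\in O_k$. For $b\in O_k$, let $\{\hat\nu_b^{(L)}\}$ be the sequence constructed above for $c=c_{k+1}$, with finitely many terms discarded so that $\Phi(\hat\nu_b^{(L)})\in O_{k+1}$ for every $L$. For all other $b$, let $\hat\nu_b^{(L)}=\nu_b$. Starting from $b_0=c_0$, we have $b_k\in O_k$ for every choice of levels. Hence $\|b_k-rz_k\|\to0$. So $\{b_k\}$ is not precompact, and its limit points are $re_1$ and $re_2$.
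\end{proof}

\end{document}
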